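\documentclass[11pt]{amsart}

\usepackage[margin=1in]{geometry}
\usepackage{amssymb,mathtools,enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\Lam}{\boldsymbol{\lambda}}
\newcommand{\av}{\boldsymbol{a}}
\newcommand{\bv}{\boldsymbol{b}}
\newcommand{\cv}{\boldsymbol{c}}
\newcommand{\pv}{\boldsymbol{p}}
\newcommand{\qv}{\boldsymbol{q}}
\newcommand{\uv}{\boldsymbol{u}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\xv}{\boldsymbol{x}}
\newcommand{\yv}{\boldsymbol{y}}
\newcommand{\zv}{\boldsymbol{z}}
\newcommand{\tp}{{\scriptscriptstyle\mathsf{T}}}

\begin{document}

\title{An elementary proof of correctness for the fiber product homotopy}
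\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of the theorem of Rodriguez, Du, You, and Lim on the fiber product homotopy for multiparameter eigenvalue problems. It says that if the problem has intrinsic dimension $(d_1,\dots,d_k)$ and the start system has exactly $d_1\cdots d_k$ solutions, then with probability one the solutions for $0\le t<1$ form smooth paths, and every isolated eigenpair, regular or not, is the limit of one of them. The proof replaces the parameter continuation theorem by Lagrange interpolation, one determinant, and an average over a circle. It uses no theorem of algebraic geometry, no Gr\"obner bases, and no degree theory.
\end{abstract}

\maketitle

\section{Introduction}

A multiparameter eigenvalue problem (MEP) asks for values of $k$ parameters at which $k$ matrices, each depending affinely on all the parameters, become singular at once. It is a common generalization of a square linear system and a generalized eigenvalue problem (GEP); see \cite{Atkinson} for the classical theory.

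\begin{definition}
Let $k\ge2$ and $A_{ij}\in\CC^{n_i\times n_i}$, and put
\[
H_i(\Lam)\coloneqq A_{i0}-\lambda_1A_{i1}-\dots-\lambda_kA_{ik},\qquad f_i\coloneqq\det H_i,\qquad i=1,\dots,k.
\]
Write $X\coloneqq\PP^{n_1-1}\times\dots\times\PP^{n_k-1}$. An \emph{eigenpair} is a point $(\Lam,\xv_1,\dots,\xv_k)\in\CC^k\times X$ with $H_i(\Lam)\xv_i=0$ for all $i$. The MEP has \emph{intrinsic dimension} $(d_1,\dots,d_k)$ if each $f_i$ has total degree $d_i\ge1$.
\end{definition}

The \emph{fiber product homotopy} of Rodriguez, Du, You, and Lim \cite{RDYL} gives each matrix its own copy of $\Lam$. It begins with every copy confined to a line, so that the problem splits into $k$ GEPs, and moves these linear constraints until the copies are forced to agree. It is related to the diagonal homotopy of \cite{SVW}; other homotopies for square and rectangular MEPs appear in \cite{DYY,PV}. The main theorem of \cite{RDYL}, Theorem~5.4 there, says that a start system with $d_1\cdots d_k$ solutions is chosen correctly with probability one (see Definition~\ref{def:correct}). We prove this theorem, under the same hypothesis, from linear algebra and basic analysis.

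The proof should be compared with the following arguments.
\begin{enumerate}[\upshape (i)]
\item The proof in \cite{RDYL} is a brief appeal to the \emph{gamma trick} \cite[Lemma~7.1.3]{SW}, and its conclusion is drawn for regular eigenpairs. The trick steers a path around a finite set of exceptional parameters. That this set is finite, and that the paths then reach all isolated solutions, is the content of the \emph{parameter continuation theorem} of Morgan and Sommese \cite{MS}, which rests on Bertini's theorem and other results of algebraic geometry \cite[Section~2.2]{NNA}.
\item The simplest proof of a parameter continuation theorem that we know is due to Borovik and Breiding \cite{BB}. It uses saturation of ideals and specialization of Gr\"obner bases to show that the number of regular zeros is constant and maximal off a proper subvariety. To apply it here, one also needs B\'ezout's bound to see that the start system attains the maximum, and further arguments for zeros that are not regular.
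\item For homotopies of \emph{total degree} type, which deform the nonlinear equations, there are direct treatments in \cite{Wright,Zulehner} and \cite[Chapter~10]{BCSS}. Rojas \cite{Rojas} gives an elementary account of the last of these in one variable, where the Sylvester determinant is available.
\end{enumerate}

The simplification comes from the shape of the start system: its eigenvalues form a Cartesian grid. Interpolation on this grid shows that a certain linear map of Sylvester type is surjective, and a single determinant then rules out both singular solutions and escape to infinity before $t=1$ (Lemma~\ref{lem:det}). A minimum principle with a proof of a few lines deals with $t=1$ (Lemma~\ref{lem:min}). We never need the dimension or degree of a variety, the multiplicity of a solution, or a generic root count.

The individual devices are classical, and we credit them where they occur. Our contribution is to combine them into a complete proof that bypasses the general theory. Section~\ref{sec:homotopy} fixes notation, Section~\ref{sec:eigen} removes the eigenvectors, and Section~\ref{sec:fph} proves the two lemmas and the theorem.

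\section{Homotopy methods}\label{sec:homotopy}

A homotopy is a family of systems, indexed by $t\in[0,1]$, that joins a \emph{start system} at $t=0$ to a \emph{target system} at $t=1$. As in \cite{RDYL}, we use the criterion of Li \cite{Li}.

\begin{definition}\label{def:correct}
The start system is \emph{chosen correctly} if
\begin{enumerate}[\upshape (i)]
\item its solutions are known or readily computed;
\item the solutions with $0\le t<1$ form finitely many smooth paths, each parametrized by $t\in[0,1)$;
\item every isolated solution of the target system is the limit of one of these paths as $t\to1$.
\end{enumerate}
\end{definition}

Put $m\coloneqq k^2$, and write $\zv=(\Lam_1,\dots,\Lam_k)\in\CC^m$ and $\xv=(\xv_1,\dots,\xv_k)\in X$. Given affine maps $L_i\colon\CC^k\to\CC^{k-1}$, define $L,D\colon\CC^m\to\CC^{m-k}$ by
\[
L(\zv)\coloneqq\bigl(L_1(\Lam_1),\dots,L_k(\Lam_k)\bigr),\qquad
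D\zv\coloneqq(\Lam_1-\Lam_2,\dots,\Lam_{k-1}-\Lam_k).
\]
The fiber product homotopy with matrix $R\in\CC^{(m-k)\times(m-k)}$ is
\begin{equation}\label{eq:homotopy}
H_1(\Lam_1)\xv_1=0,\ \dots,\ H_k(\Lam_k)\xv_k=0,\qquad (1-t)L(\zv)+tRD\zv=0.
\end{equation}
Here $R$ is the stack of the random matrices $R_1,\dots,R_k$ of \cite{RDYL}. If $R$ is invertible, the target system is the MEP with $\Lam_1=\dots=\Lam_k=\Lam$. We write $S$ for the set of solutions at $t=0$.

A solution of a square system is \emph{regular} if the Jacobian matrix is invertible there. For \eqref{eq:homotopy} the Jacobian is taken at fixed $t$, in an affine chart of $X$. We write $\nabla$ for the derivative with respect to $\zv$.

\section{Multiparameter eigenvarieties}\label{sec:eigen}

The equations $H_i(\Lam_i)\xv_i=0$ define the eigenpair variety of \cite{RDYL}, and the equations $f_i(\Lam_i)=0$ define its projection, the eigenvalue variety. We will work on the latter, that is, with the zeros of
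\[
E_t\colon\CC^m\to\CC^m,\qquad
E_t(\zv)\coloneqq\bigl(f_1(\Lam_1),\dots,f_k(\Lam_k),\,(1-t)L(\zv)+tRD\zv\bigr).
\]
The eigenvectors are recovered by the usual Schur complement.

\begin{lemma}\label{lem:lift}
Let $\zv^*\in\CC^m$ be a point at which each $H_i(\Lam_i^*)$ has a one-dimensional kernel; every regular zero of $E_t$ is such a point. There is a holomorphic map $\xi$ from a neighborhood of $\zv^*$ to $X$ such that, for $\zv$ in this neighborhood and all $t$,
\[
(\zv,\xv)\text{ solves \eqref{eq:homotopy}}\quad\Longleftrightarrow\quad E_t(\zv)=0\ \text{ and }\ \xv=\xi(\zv).
\]
This solution is regular if $\zv$ is a regular zero of $E_t$.
\end{lemma}

\begin{proof}
At a regular zero of $E_t$ we have $f_i=0$ and $\nabla f_i\ne0$. The partial derivatives of $f_i$ are linear combinations of the minors of $H_i$ of order $n_i-1$, so $H_i$ has rank $n_i-1$.

For the main assertion, permute the rows and columns of $H_i$ so that its leading block $C$ of order $n_i-1$ is invertible near $\Lam_i^*$. (If $n_i=1$, then $C$ is empty and $\det C=1$.) Every null vector is then a multiple of one of the form $(\yv_i,1)$, and
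\[
H_i\begin{bmatrix}\yv_i\\1\end{bmatrix}
=\begin{bmatrix}C&\bv\\ \cv^\tp&e\end{bmatrix}\begin{bmatrix}\yv_i\\1\end{bmatrix}
=\begin{bmatrix}C&0\\ \cv^\tp&1/\det C\end{bmatrix}
\begin{bmatrix}\yv_i+C^{-1}\bv\\ \det H_i\end{bmatrix}.
\]
So, up to an invertible holomorphic matrix factor, \eqref{eq:homotopy} consists of $E_t(\zv)=0$ and, for each $i$, an equation $\yv_i+C^{-1}\bv=0$. The latter equations define $\xi$. The Jacobian of the new system is block triangular, with diagonal blocks $\nabla E_t$ and an identity matrix.
\end{proof}

\section{Fiber product homotopy method}\label{sec:fph}

Throughout this section, we fix an MEP of intrinsic dimension $(d_1,\dots,d_k)$ and maps $L_1,\dots,L_k$ for which $|S|=d_1\cdots d_k$.

\subsection{Start system}\label{ss:start}

At $t=0$ the equations decouple, so $S=S_1\times\dots\times S_k$, where $S_i$ is the finite nonempty set of solutions of $H_i(\Lam_i)\xv_i=0$, $L_i(\Lam_i)=0$. The affine space $L_i=0$ is a line, because a polynomial in two or more complex variables cannot have a finite nonempty zero set. Parametrize it as $\Lam_i=\beta_i\qv_i+\pv_i$. Then $S_i$ is the set of finite eigenpairs of the GEP
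\begin{equation}\label{eq:gep}
H_i(\beta_i\qv_i+\pv_i)\xv_i=0,
\end{equation}
whose characteristic polynomial $\chi_i(\beta_i)\coloneqq f_i(\beta_i\qv_i+\pv_i)$ has degree at most $d_i$. As $S_i$ is finite, $\chi_i$ is nonzero and each of its roots accounts for just one point of $S_i$. The hypothesis on $|S|$ therefore forces each $\chi_i$ to have degree $d_i$ and simple roots.

Extend $\beta_i$ to an affine function of $\Lam_i\in\CC^k$. Then $\beta_1,\dots,\beta_k$ and the entries of $\uv\coloneqq L(\zv)$ are affine coordinates on $\CC^m$. For $M\in\CC^{(m-k)\times(m-k)}$, put
\[
F_M(\zv)\coloneqq\bigl(f_1(\Lam_1),\dots,f_k(\Lam_k),\,L(\zv)+MD\zv\bigr),\qquad J_M\coloneqq\det\nabla F_M.
\]
The zero set of $F_0=E_0$ is the $d_1\times\dots\times d_k$ grid
\[
\Gamma\coloneqq\{\uv=0,\ \chi_1(\beta_1)=\dots=\chi_k(\beta_k)=0\}.
\]
On $\Gamma$ the function $J_0$ is a nonzero constant times $\prod_i\chi_i'(\beta_i)$, and so has no zero there.

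The map $T_M$ in the next proof is of the Sylvester--Macaulay type familiar from elimination theory \cite[Chapter~2]{Mumford}. The division step is the one in Alon's proof of \cite[Theorem~1.1]{Alon}.

\begin{lemma}\label{lem:det}
There is a polynomial $\rho$ in the entries of $M$, with $\rho(0)=1$, that has the following property. If $K$ is a compact set of matrices on which $\rho$ has no zero, then the zeros of the maps $F_M$, $M\in K$, are all regular and lie in one bounded set.
\end{lemma}

\begin{proof}
Let $\Pol_r$ be the space of polynomials on $\CC^m$ of degree at most $r$. Set $d_j\coloneqq1$ for $k<j\le m$, so that the $j$th component $F_{M,j}$ of $F_M$ lies in $\Pol_{d_j}$. Then $J_M\in\Pol_\delta$, where $\delta\coloneqq\sum_j(d_j-1)$. With $N\coloneqq2\delta+1$, consider the linear map
\[
T_M\colon\Pol_\delta\times\prod_{j=1}^m\Pol_{N-d_j}\to\Pol_N,\qquad
(w,h_1,\dots,h_m)\mapsto wJ_M+\sum_{j=1}^mh_jF_{M,j}.
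\]

We claim that $T_0$ is surjective. Let $V$ be the space of its values with $w=0$; these vanish on $\Gamma$. Let $W\subseteq\Pol_\delta$ be the space of polynomials in $\beta_1,\dots,\beta_k$ of degree less than $d_i$ in each $\beta_i$. By Lagrange interpolation, every function on $\Gamma$ is the restriction of exactly one element of $W$. In the coordinates $(\beta_1,\dots,\beta_k,\uv)$, the space $V$ contains every monomial of degree at most $N$ that involves $\uv$. Since $f_i=\chi_i(\beta_i)$ when $\uv=0$, it also contains $\chi_i(\beta_i)\Pol_{N-d_i}$. Division by the $\chi_i(\beta_i)$, which does not raise total degree, now gives $\Pol_N=V+W$. Hence an element of $\Pol_N$ that vanishes on $\Gamma$ lies in $V$. Given $g\in\Pol_N$, choose $w\in W$ equal to $g/J_0$ on $\Gamma$. Then $g-wJ_0\in V$, which proves the claim.

Let $U$ be a linear right inverse of $T_0$, and put
\[
\rho(M)\coloneqq\det(T_MU).
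\]
For $M\in K$, the map $U(T_MU)^{-1}$ is a right inverse of $T_M$ that is continuous in $M$. So for each $g\in\Pol_N$ there is $w_{g,M}\in\Pol_\delta$, with coefficients bounded for $M\in K$, such that
\[
g(\zv)=w_{g,M}(\zv)J_M(\zv)\qquad\text{whenever }F_M(\zv)=0.
\]
Taking $g=1$ shows that $J_M(\zv)\ne0$. Taking $g=z_1^N,\dots,z_m^N$, where the $z_j$ are the entries of $\zv$, gives
\[
\|\zv\|_\infty^{2\delta+1}\le c\,\max(1,\|\zv\|_\infty)^{2\delta}
\]
with $c$ independent of $M\in K$. Thus $\|\zv\|_\infty\le\max(1,c)$.
\end{proof}

\subsection{Target system}

The target system may have multiple solutions and positive-dimensional solution sets. All we need is that an isolated zero survives a small perturbation, and this follows from a classical minimum principle. In one variable it is the step behind Carath\'eodory's proof of the open mapping theorem. The proof below uses the degeneracy of the Levi form of $\log\|\Phi\|$, a standard idea in pluripotential theory (compare \cite{BT}). Norms are Euclidean from now on.

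\begin{lemma}\label{lem:min}
Let $\Phi=(\phi_1,\dots,\phi_m)\colon\CC^m\to\CC^m$ be a polynomial map and $B$ a closed ball with center $\av$. If $\|\Phi(\av)\|<\min_{\partial B}\|\Phi\|$, then $\Phi$ has a zero in $B$.
\end{lemma}

\begin{proof}
Suppose not. For small $\varepsilon>0$, the function
\[
\psi(\zv)\coloneqq\log\|\Phi(\zv)\|-\varepsilon\|\zv-\av\|^2
\]
is smaller at $\av$ than anywhere on $\partial B$, so it attains its minimum over $B$ at an interior point $\bv$. Composing $\Phi$ with a unitary map, we may assume that $\phi_2(\bv)=\dots=\phi_m(\bv)=0$, and then $\phi_1(\bv)\ne0$. The $m-1$ linear equations $\nabla\phi_j(\bv)\vv=0$, $j\ge2$, have a solution with $\|\vv\|=1$. For small $\tau\in\CC$ and $j\ge2$ we then have $\phi_j(\bv+\tau\vv)=O(|\tau|^2)$, so
\[
\psi(\bv+\tau\vv)=\log|\phi_1(\bv+\tau\vv)|-\varepsilon\|\bv-\av+\tau\vv\|^2+O(|\tau|^4).
\]
The first term is harmonic in $\tau$. The average of $\psi(\bv+\tau\vv)$ over the circle $|\tau|=r$ is therefore $\psi(\bv)-\varepsilon r^2+O(r^4)$. For small $r>0$ this is less than the minimum $\psi(\bv)$, a contradiction.
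\end{proof}

\subsection{Fiber product homotopy}

We can now prove \cite[Theorem~5.4]{RDYL}.

\begin{theorem}\label{thm:main}
Let an MEP have intrinsic dimension $(d_1,\dots,d_k)$, and let $L_1,\dots,L_k$ be any affine maps for which $|S|=d_1\cdots d_k$. For all $R$ outside a set of Lebesgue measure zero, the start system of \eqref{eq:homotopy} is chosen correctly. More precisely,
\begin{enumerate}[\upshape (i)]
\item $S$ is obtained by solving the $k$ GEPs \eqref{eq:gep};
\item the solutions with $0\le t<1$ are regular and form $d_1\cdots d_k$ disjoint smooth paths parametrized by $t\in[0,1)$, one starting at each point of $S$;
\item every isolated solution of the target system is the limit of one of these paths as $t\to1$.
\end{enumerate}
\end{theorem}

Almost every $R$ is also invertible. So if $R$ is drawn from any distribution with a density, then with probability one the paths reach all isolated eigenpairs of the MEP.

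\begin{proof}
Part (i) was shown in Section~\ref{ss:start}. Call $R$ \emph{bad} if $\rho(sR)=0$ for some real $s\ge0$. The bad matrices form a countable union of closed sets. For any $R$, the polynomial $s\mapsto\rho(sR)$ has finitely many complex roots, none of them zero, so $e^{\mathrm{i}\theta}R$ is bad for only finitely many $\theta\in[0,2\pi)$. (This observation is the gamma trick.) Multiplication by $e^{\mathrm{i}\theta}$ preserves Lebesgue measure, so by Fubini's theorem the bad set has measure zero. Fix an $R$ that is not bad.

For $t<1$, the map $E_t$ is $F_{tR/(1-t)}$ with its last $m-k$ components multiplied by $1-t$. By Lemma~\ref{lem:det}, for each $t_0<1$ the set
\[
\{(\zv,t):E_t(\zv)=0,\ 0\le t\le t_0\}
\]
is compact and $\nabla E_t$ is invertible on it. Consider Davidenko's differential equation
\[
\dot\zv=-\bigl(\nabla E_t(\zv)\bigr)^{-1}\partial_tE_t(\zv),
\]
along whose solutions $E_t(\zv(t))$ is constant. While $0\le t\le t_0$, a solution through a zero stays in the compact set above, which lies in the domain of the equation. It therefore extends to all of $[0,1)$. By uniqueness of solutions, the zeros with $0\le t<1$ form disjoint smooth paths, one from each point of $\Gamma$. Every solution of \eqref{eq:homotopy} lies over a zero of $E_t$, so Lemma~\ref{lem:lift} gives (ii).

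Let $(\av,\xv^*)$ be an isolated solution at $t=1$. At $\av$ each $H_i$ has a one-dimensional kernel, since otherwise $\xv_i^*$ could be varied. By Lemma~\ref{lem:lift}, $\xv^*=\xi(\av)$ and $\av$ is an isolated zero of $E_1$. Take a closed ball $B$ about $\av$ that contains no other zero of $E_1$. By continuity there is $t_0\in[0,1)$ with
\[
\|E_t(\av)\|<\min_{\partial B}\|E_t\|\qquad\text{for }t_0\le t\le1.
\]
Lemma~\ref{lem:min} gives a zero of $E_{t_0}$ in $B$. By the same inequality, the path $\zv(t)$ through this zero cannot meet $\partial B$ for $t\ge t_0$, so it stays in $B$. Each of its limit points as $t\to1$ is a zero of $E_1$ in $B$, and so equals $\av$. Hence $\zv(t)\to\av$ and $\xi(\zv(t))\to\xv^*$, which proves (iii).
\end{proof}

A small example shows both the role of the exceptional set and an endpoint that is not regular.

\begin{example}
Let $k=2$ and
\[
H_1(\Lam)=\begin{bmatrix}\lambda_1&\lambda_2\\1&\lambda_1\end{bmatrix},\qquad H_2(\Lam)=\begin{bmatrix}\lambda_2\end{bmatrix}.
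\]
The intrinsic dimension is $(2,1)$. There is one eigenpair, with eigenvalue $(0,0)$, and it is not regular because the curves $\lambda_2=\lambda_1^2$ and $\lambda_2=0$ are tangent. Write $\Lam_i=(\lambda_{i1},\lambda_{i2})$ and take
\[
L_1=\lambda_{12}-1,\qquad L_2=\lambda_{21}-1,\qquad R=\gamma\begin{bmatrix}0&1\\1&0\end{bmatrix},\quad|\gamma|=1.
\]
Then $|S|=2$. For $t<1$ and $\sigma\coloneqq\gamma t/(1-t)$, the system $E_t=0$ becomes
\[
\lambda_{12}=\lambda_{11}^2,\qquad\lambda_{22}=0,\qquad(1+\sigma)\lambda_{11}^2=1,\qquad(1-\sigma)\lambda_{21}=1-\sigma\lambda_{11}.
\]
If $\gamma=\pm1$, there is no solution at $t=1/2$, so invertibility of $R$ is not enough. For every other $\gamma$ there are two smooth paths, and both tend to the eigenpair as $t\to1$.
\end{example}

\section{Conclusions}

For a start system with $d_1\cdots d_k$ solutions, correctness of the fiber product homotopy with probability one comes down to two elementary facts: (a) the map $T_0$ is surjective, by interpolation on a grid, and surjectivity persists along almost every ray of matrices; (b) an isolated zero of a square complex polynomial system survives small perturbations. The first produces the paths, and the second shows that they reach every isolated eigenpair. As in \cite{RDYL}, the theorem does not assert that every path converges as $t\to1$.

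\begin{thebibliography}{99}

\bibitem{Alon} N.~Alon, \emph{Combinatorial Nullstellensatz}, Combin. Probab. Comput. \textbf{8} (1999), 7--29.

\bibitem{Atkinson} F.~V. Atkinson, \emph{Multiparameter Eigenvalue Problems}, Academic Press, 1972.

\bibitem{NNA} D.~J. Bates, P.~Breiding, T.~Chen, J.~D. Hauenstein, A.~Leykin, and F.~Sottile, \emph{Numerical nonlinear algebra}, arXiv:2302.08585.

\bibitem{BT} E.~Bedford and B.~A. Taylor, \emph{The Dirichlet problem for a complex Monge--Amp\`ere equation}, Invent. Math. \textbf{37} (1976), 1--44.

\bibitem{BCSS} L.~Blum, F.~Cucker, M.~Shub, and S.~Smale, \emph{Complexity and Real Computation}, Springer, 1998.

\bibitem{BB} V.~Borovik and P.~Breiding, \emph{A short proof for the parameter continuation theorem}, arXiv:2302.14697.

\bibitem{DYY} B.~Dong, B.~Yu, and Y.~Yu, \emph{A homotopy method for finding all solutions of a multiparameter eigenvalue problem}, SIAM J. Matrix Anal. Appl. \textbf{37} (2016), 550--571.

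\bibitem{Li} T.~Y. Li, \emph{Numerical solution of multivariate polynomial systems by homotopy continuation methods}, Acta Numer. \textbf{6} (1997), 399--436.

\bibitem{MS} A.~P. Morgan and A.~J. Sommese, \emph{Coefficient-parameter polynomial continuation}, Appl. Math. Comput. \textbf{29} (1989), 123--160.

\bibitem{Mumford} D.~Mumford, \emph{Algebraic Geometry I: Complex Projective Varieties}, Springer, 1976.

\bibitem{PV} B.~Plestenjak and C.~Vermeersch, \emph{Homotopy for rectangular multiparameter eigenvalue problems}, arXiv:2610.15040.

\bibitem{RDYL} J.~I. Rodriguez, J.-H. Du, Y.~You, and L.-H. Lim, \emph{Fiber product homotopy method for multiparameter eigenvalue problems}, arXiv:1806.10578.

\bibitem{Rojas} J.~M. Rojas, \emph{On the BCSS proof of the fundamental theorem of algebra}, arXiv:2406.12198.

\bibitem{SVW} A.~J. Sommese, J.~Verschelde, and C.~W. Wampler, \emph{Homotopies for intersecting solution components of polynomial systems}, SIAM J. Numer. Anal. \textbf{42} (2004), 1552--1571.

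\bibitem{SW} A.~J. Sommese and C.~W. Wampler, \emph{The Numerical Solution of Systems of Polynomials Arising in Engineering and Science}, World Scientific, 2005.

\bibitem{Wright} A.~H. Wright, \emph{Finding all solutions to a system of polynomial equations}, Math. Comp. \textbf{44} (1985), 125--133.

\bibitem{Zulehner} W.~Zulehner, \emph{A simple homotopy method for determining all isolated solutions to polynomial systems}, Math. Comp. \textbf{50} (1988), 167--177.

\end{thebibliography}

\end{document}
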